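# Modular pooling designs: fewer tests and lower bounds

Claude

*Autonomous unpublished manuscript*

A pooling design is modular if its specimens split recursively into balanced batches that tolerate more positives than the whole population does. For $n$ specimens and $d$ positives, Erlich et al. constructed such designs with $O(d^2\log n\cdot\log d/(\log\log d)^2)$ tests, reaching a constant fraction of the possible levels of recursion. Taking $n$ to be a power of the field size, we give a deterministic polynomial-time construction with at most $7d^2\ln n$ tests that reaches every level. As $d$ and $\log_d n$ grow, a random linear code lowers the constant to $1/\ln^2 2+o(1)$, the best constant known even for unstructured designs. Adding nonlinear layers makes the tolerance of small batches unbounded, still with $O(d^2\log n)$ tests. We also prove lower bounds. When the batches are suitably small and must tolerate far more than $d$ positives, we determine the least number of tests up to a factor $1+o(1)$, and show that linear codes miss it by an unbounded factor.

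combinatorial group testing | disjunct matrices | modular designs | linear codes | lower bounds

## Significance

Modularity lets a laboratory pool batches once and decide later how many of them to superpose. We ask what this flexibility costs in assays. In its basic form it costs nothing asymptotically, compared with the best known general designs. A large gain in the tolerance of the batches has a price, which we compute in a range of parameters.

## Introduction

A pooling design is a binary $t\times n$ matrix whose rows are tests and whose columns are specimens. It is *$d$-disjunct* if no column is covered by at most $d$ others. Up to $d$ positives can then be found by discarding every specimen that occurs in a negative test.

Kautz and Singleton [10] obtained disjunct matrices with $O(d^2\log_d^2 n)$ rows from Reed–Solomon codes. Porat and Rothschild [11] obtained $O(d^2\log n)$ rows in deterministic polynomial time, from linear codes on the Gilbert–Varshamov (GV) bound. For large $d$ and $n\to\infty$, the best existence bound we know is $(1/\ln^2 2+o(1))d^2\ln n$. It is due to D'yachkov, Rykov and Rashad [4] and uses unstructured random codes. For large $n$, at least $\Omega(d^2\log n/\log d)$ rows are necessary [3, 7, 12].

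Erlich et al. [6] added two laboratory requirements. The design should be *regular*, with pools of equal size and specimens used equally often. It should also be *modular*: repeated splitting of the columns into $q$ blocks should give regular matrices of higher disjunctness. Their Theorem 2 constructs such a matrix with $n=q^k$ columns in polynomial time. It has $\Theta(k)$ levels and
$$O\!\left(d^2\log n\cdot\frac{\log d}{(\log\log d)^2}\right)$$
rows. We know of no later improvement.

Several papers treat neighbouring questions. The embedding families of Idalino and Moura [8] gain rows as the population grows, whereas all blocks of a modular design share the same rows. Inan, Kairouz and Özgür [9] study disjunct matrices with sparse rows or columns. Dalai et al. [2] give probabilistic constructions of the corresponding $q$-ary (frameproof) codes, without linearity or modularity. Tran and Scarlett [13] match the random-design constant with Reed–Solomon codes when the positives are random. All guarantees here are for worst-case positives.

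## Challenges and Results

**Number of tests and depth.** The construction in [6] first draws a code and then finds a codeword of full weight in it, which forces a large field. We start from the all-ones word and add generators one at a time. This gives at most $7d^2\ln n$ rows and all $k$ levels, deterministically (Theorem 1). The proof is a short combination of Varshamov's greedy argument [14] and the derandomization in [11].

**Beyond minimum distance.** At best, the GV distance certifies about $6.18\,d^2\ln n$ rows for large $d$. We instead count the ways in which hyperplanes can cover random points of an affine space. As $d,k\to\infty$, a random linear code containing the all-ones word gives a design with all $k$ levels and
$$(1/\ln^2 2+o(1))\,d^2\ln n\approx 2.08\,d^2\ln n$$
rows (Theorem 2). So the constant of [4] is compatible with linearity, regularity and modularity together.

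**Beyond linear codes.** With a linear code over $\mathbb F_q$, a block of more than $q$ columns is at most $q$-disjunct. Theorem 3 removes this ceiling while keeping $q=\Theta(d)$ and $O(d^2\log n)$ rows. Simultaneously for all block sizes $N\ge q^4\ln\ln n$, the disjunctness is $(1-o(1))(q-2)\ln\rho$ as $\rho=\ln n/\ln N\to\infty$. The algorithm is randomized. It is deterministic if we ask for the gain only where $\rho\ge Cq\ln^3q$, for an absolute constant $C$. When $q\to\infty$ and $\ln\rho/\ln\ln q\to\infty$, no regular matrix with the same dimensions and column weight does better, to first order.

**The optimal number of tests.** Suppose that the whole design must be $d$-disjunct and its blocks of size $N$ must be $D$-disjunct, all of them regular. Put
$$R=\frac{d\ln n}{D\ln N},\qquad \kappa_0=\frac{D}{\ln R}.$$
If $d\ge2$ and the quantities $D$, $N/D$, $\ln R/\ln\ln D$ and $\ln\kappa_0/\ln d$ all tend to infinity, the least number of rows is
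$$(1+o(1))\,\frac{dD\ln n}{\ln R\,\ln\kappa_0}$$
(Theorem 4, which allows $n$ and $N$ to be rounded up).

For example, fix $d$ and let $D\sim\ln N\sim(\ln n)^{1/3}$. The optimum is $(9+o(1))\,dD\ln n/(\ln\ln n)^2$, and it can be approached in deterministic polynomial time. Designs from linear codes need $(3-o(1))\,dD\ln n/\ln\ln n$ rows.

**Unequal pools.** Even without regularity, the classical lower bounds for the separate levels add up, provided that the disjunctness doubles from level to level and the blocks have at least $2t$ columns (Theorem 5). Consequently, some hierarchies cost $\Omega(\log\log\log n)$ times as much as their most expensive level.

**Limitations.** We do not close the $\log d$ gap for ordinary disjunct matrices. Our gains are asymptotic, and Reed–Solomon designs remain smaller when $\log n\ll\log^2 d$.

## Appendix

**Mathematical background and definitions.** We identify a column with the set of rows in which it has a 1. If $N$ divides the number of columns, the *$N$-blocks* are the successive groups of $N$ consecutive columns. A matrix is *regular* if any two row weights differ by at most one, and likewise any two column weights. The following unrolls Definitions 8 and 9 of [6].

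**Definition 1.** *Let $q^\ell\mid n$, and let $d_1\le\dots\le d_\ell$ be not all equal. A matrix with $n$ columns is $((d_1,\dots,d_\ell),q,\ell)$-strictly modularly disjunct if its $(n/q^{i-1})$-blocks are $d_i$-disjunct for $1\le i\le\ell$, and its $(n/q^i)$-blocks are regular for $0\le i\le \ell$.*

A list of $q$-ary words of length $m$ gives a design with $qm$ rows [10]. Row $(i,a)$ contains the words with symbol $a$ in coordinate $i$, so every column has weight $m$. Call the design *$N_0$-balanced* if every row has exactly $N_0/q$ ones in every $N_0$-block. Every union of $N_0$-blocks is then regular. Stacking two $N_0$-balanced designs over the same alphabet preserves balance, and adding rows preserves the disjunctness of any block.

**Linear codes.** Take $g_1,\dots,g_k\in\mathbb F_q^m$ with $g_1=(1,\dots,1)$, and let $V_j$ be the span of $g_1,\dots,g_j$. List the words $\sum_j x_jg_j$ lexicographically, with $x_1$ varying fastest. The $q^j$-blocks are the cosets of $V_j$. The code is *heavy* in the sense of [6], and its design is $q$-balanced.

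A word $x$ is covered by $y_1,\dots,y_D$ exactly when the zero sets of the words $y_i-x$ cover all $m$ coordinates. This has two consequences.

- If every nonzero word of $V_j$ has fewer than $m/D$ zeros, then the $q^j$-blocks are $D$-disjunct.
- In any linear code, a coset of a subcode of dimension at least two is not $(q+1)$-disjunct. Indeed, take one nonzero word on each of the $q+1$ lines of a two-dimensional subcode. Every coordinate vanishes on one of these words.

**Modularly disjunct matrices from linear codes.** Write $h(\lambda)=\ln\lambda-1+1/\lambda$.

**Proposition 1.** *Let $q$ be a prime power, and let $q>D_1\ge\dots\ge D_k\ge1$ be integers such that*
$$\frac m{D_j}\,h(q/D_j)>(j-1)\ln q\qquad(1\le j\le k).\tag{1}$$
*In deterministic time polynomial in $m$ and $q^k$, one can find a heavy linear code of length $m$ and dimension $k$ whose $q^j$-blocks are $D_j$-disjunct for every $j$.*

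*Proof.* We arrange inductively that every nonzero word of $V_j$ has fewer than $m/D_j$ zeros. This holds for $j=1$.

Given $V_{j-1}$, put $D=D_j$ and $\lambda=q/D$, and choose the coordinates of $g_j$ in order. Let $a(v)$ count the agreements so far between $g_j$ and $v$, and set $\Phi=\sum_{v\in V_{j-1}}\lambda^{a(v)}$. A uniformly random next symbol multiplies $\Phi$ by $1+(\lambda-1)/q$ in expectation. Choose the symbol that minimizes $\Phi$. At the end, by (1),
$$\Phi\le q^{j-1}\exp\!\Big(\frac mD\Big(1-\frac1\lambda\Big)\Big)<\lambda^{m/D}.$$
So $g_j$ agrees with each $v\in V_{j-1}$ in fewer than $m/D$ places, and in particular $g_j\notin V_{j-1}$. Every word of $V_j\setminus V_{j-1}$ is a nonzero multiple of some $g_j-v$. The words of $V_{j-1}$ are handled by induction, since $D_{j-1}\ge D$. □

**Theorem 1.** *Let $d,k\ge2$, let $q$ be the power of two in $[4d,8d)$, and let $n=q^k$. In deterministic time polynomial in $n$, one can construct a heavy linear code whose design has at most $7d^2\ln n$ rows and is $((D_k,\dots,D_1),q,k)$-strictly modularly disjunct. Here $D_1=q-1$ and*
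$$D_j=\max\big\{d,\ \lfloor q(1-6\sqrt{j/k})\rfloor\big\}\qquad(2\le j\le k).$$

*Proof.* Take $m=\lfloor 7d^2\ln n/q\rfloor$. We check (1), which is immediate for $j=1$.

The function $7h(\lambda)-\lambda$ is concave on $[4,8]$ and positive at both ends. Hence, with $\lambda=q/d$,
$$\frac md\,h(\lambda)\ge\ln n-\frac{h(\lambda)}d>(k-1)\ln q.$$
This covers the case $D_j=d$.

For the other case, $q\ge8$ and $n\ge64$ give $m/q\ge\frac7{64}\ln n-\frac18\ge\frac1{18}\ln n$. For $\lambda\ge1$, Taylor's theorem gives $\lambda h(\lambda)\ge(\lambda-1)^2/(2\lambda)\ge\frac12(1-1/\lambda)^2$. So for $1\le D\le q(1-6\sqrt{j/k})$,
$$\frac mD\,h(q/D)\ge\frac m{2q}\Big(1-\frac Dq\Big)^2\ge j\ln q.\qquad\square$$

**Random linear codes.** The distance criterion treats the $d$ zero sets as if they were disjoint. We show that few sequences of hyperplanes overlap much less than independent random sets would.

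Let $\mu$ be the uniform probability measure on $\mathbb F_q^{k-1}$, and let $Z(f)$ be the zero set of an affine function $f$ on this space. Given $\eta>0$, call $f$ *exceptional for* a set $U$ if
$$\mu(U\cap Z(f))>(\mu(U)+\eta)/q.$$
We use the standard second-moment bound for points and hyperplanes.

**Lemma 1.** *For every $U$, at most $q^2/\eta^2$ affine functions are exceptional for $U$.*

*Proof.* Put $P=q^{k-1}$ and draw $f$ uniformly from the $qP$ affine functions. Its values are uniform and pairwise independent. So $|U\cap Z(f)|$ has mean $|U|/q$ and variance at most $P/q$. By Chebyshev's inequality, it exceeds its mean by more than $\eta P/q$ with probability at most $q/(\eta^2P)$. □

**Lemma 2.** *Let $d\le q\ln2$, $\eta\ge1/q$ and $n=q^k$. The sequences $(f_1,\dots,f_d)$ of nonzero affine functions can be divided into classes $0,\dots,d$ as follows. Class $r$ has at most $\binom dr n^r(q^2/\eta^2)^{d-r}$ members, and each member satisfies*
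$$\mu\big(Z(f_1)\cup\dots\cup Z(f_d)\big)\le\min\{\ln2,\ e^{-r/q+4\eta}\}.$$

*Proof.* Let $U_i$ be the complement of $Z(f_1)\cup\dots\cup Z(f_i)$. Call step $i$ *ordinary* if $f_i$ is not exceptional for $U_{i-1}$. The class of a sequence is its number of ordinary steps. Choosing the positions of these steps, and then the functions in order, gives the count by Lemma 1.

Every step satisfies $\mu(U_i)\ge\mu(U_{i-1})-1/q$, so the union has measure at most $d/q\le\ln2$. An ordinary step satisfies $\mu(U_i)\ge(1-1/q)\mu(U_{i-1})-\eta/q$. By induction, a sequence of class $r$ has
$$\mu(U_d)\ge(1-1/q)^r-(d-r)/q-r\eta/q.$$
Put $y=r/q\le\ln2$. Since $1-1/q\ge e^{-1/q}(1-1/q^2)$, we have $(1-1/q)^r\ge e^{-y}-1/q$. Also $1+\ln2-y\le e^{\ln2-y}=2e^{-y}$. Therefore
$$1-\mu(U_d)\le1-e^{-y}+\ln2-y+2\eta\le e^{-y}+2\eta\le e^{-y}(1+4\eta).\qquad\square$$

**Theorem 2.** *Let $0<\varepsilon\le\frac12$, let $q$ be a prime power, and suppose $q,k\ge300/\varepsilon$. Put $n=q^k$ and $m=\lceil(1+\varepsilon)q\ln n\rceil$. Take $g_1=(1,\dots,1)$ and draw $g_2,\dots,g_k\in\mathbb F_q^m$ independently and uniformly. With probability at least $1-1/q$, the design is $\lfloor q\ln2\rfloor$-disjunct and, for every $1\le j\le k$, its $q^j$-blocks are $\lfloor q/(1+j/k)\rfloor$-disjunct.*

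*In particular, let $q$ be the least prime above $d/\ln 2$. As $d,k\to\infty$, one obtains $d$-disjunct matrices with $(1/\ln^22+o(1))d^2\ln n$ rows that are strictly modularly disjunct with $k$ levels.*

*Proof.* The $i$th coordinates of $g_2,\dots,g_k$ form a point of $\mathbb F_q^{k-1}$, and these $m$ points are independent and uniform. Codewords are the evaluations of affine functions at the points. Put $d=\lfloor q\ln2\rfloor\ge0.6q$ and $\eta=\varepsilon/80\ge1/q$. If the design is not $d$-disjunct, then the zero sets of some $d$ nonzero affine functions contain all $m$ points.

Let $c_r$ be the bound on the measure in Lemma 2. For $r<d/2$,
$$n^rc_r^m\le\exp\!\big((\tfrac12\ln2+\ln\ln2)\,q\ln n\big)\le n^{-0.019q}.$$
For $r\ge d/2$, we use $(1+\varepsilon)q\ln n\le m\le2q\ln n$ to get
$$n^rc_r^m\le n^{-\varepsilon r+8\eta q}\le n^{-0.2\varepsilon q}.$$
Both bounds are at most $n^{-\varepsilon q/30}$. Summing over the classes bounds the failure probability by
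$$(1+q^2/\eta^2)^d\,n^{-\varepsilon q/30}\le q^{5q}n^{-\varepsilon q/30}\le n^{-\varepsilon q/60}\le n^{-5}.$$

Now fix $j$, and put $\theta=j/k$ and $D=\lfloor q/(1+\theta)\rfloor$. Differences within $q^j$-blocks come from a single set of $q^j$ affine functions. So some $q^j$-block fails to be $D$-disjunct with probability at most
$$q^{jD}(D/q)^m\le\exp\!\Big(q\ln n\Big[\frac\theta{1+\theta}-(1+\varepsilon)\ln(1+\theta)\Big]\Big)\le q^{-\varepsilon qj/2}\le q^{-150j}.$$
Here we used $\ln(1+\theta)\ge\theta/(1+\theta)\ge\theta/2$. The failure probabilities sum to less than $1/q$.

For the last assertion, the prime number theorem gives $q\sim d/\ln2$, and we may take $\varepsilon=300/\min(q,k)$. □

**Nonlinear layers.** To pass the ceiling $q$, we append random balanced coordinates designed for one small block, and repeat them across all blocks.

**Proposition 2.** *Let $q\ge3$, $D\ge1$, $q\mid N_0\mid N$ and $N_0\ge qD$. There is an $N_0$-balanced $D$-disjunct design given by $N$ words of length*
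$$m=\big\lceil(D+2)\,e^{D/(q-2)}\ln N\big\rceil.$$
*A random choice succeeds with probability at least $1-1/N$. A deterministic algorithm takes time $(mN^D)^{O(1)}$.*

*Proof.* Independently for each coordinate and each $N_0$-block, choose a uniform assignment that uses every symbol $N_0/q$ times. Fix a column $x$ and a set $S$ of $D$ other columns.

In one coordinate, reveal the symbol of $x$ and then those of $S$ in turn. Whatever has been revealed, the next symbol equals that of $x$ with probability at most $(N_0/q)/(N_0-D)\le1/(q-1)$. So the coordinate separates $x$ from $S$ with probability at least
$$\big(1-\tfrac1{q-1}\big)^D\ge e^{-D/(q-2)}.$$
The expected number of pairs $(x,S)$ that no coordinate separates is therefore at most $N^{D+1}N^{-(D+2)}=1/N$.

To derandomize, fix the symbols one at a time by conditional expectations [1]. Given a partial assignment, the coordinates remain independent. The separation probability in one coordinate is a sum, over the symbol of $x$, of products of hypergeometric probabilities. It can be computed exactly in polynomial time for each of the at most $N^{D+1}$ pairs. □

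**Theorem 3.** *Let $d,q,n$ be as in Theorem 1. Let $N_0$ be the least power of $q$ with $N_0\ge q^2\ln\ln n$, assume $n\ge N_0$, and let $s_0\ge2$. There is an $N_0$-balanced $d$-disjunct design with $n$ columns, at most $71d^2\ln n$ rows, and the following property. For every integer $s\ge s_0$ and every power $N>N_0$ of $q$ with*
$$\ln n/\ln N\ge s^3e^s,\tag{2}$$
*all $N$-blocks are $s(q-2)$-disjunct.*

*A randomized algorithm finds such a design in time polynomial in $n$, with probability at least $1-1/q$. If $s_0\ge\ln q$, a deterministic polynomial-time algorithm does so.*

*Proof.* Start with the design of Theorem 1. For each $s\ge s_0$ for which some $N$ qualifies, let $N_s$ be the largest such $N$. Then $s\le\ln\ln n$, so Proposition 2 applies with $N_s$ words and $D=s(q-2)$. Place $n/N_s$ copies of the resulting design side by side, and append these rows. Every qualifying $N$-block lies in an $N_s$-block, so it is $D$-disjunct.

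Since $D+2\le sq$, inequality (2) shows that step $s$ adds at most $q\ln n/s^2+1$ coordinates. The total is at most $0.65\,q\ln n+\ln\ln n\le q\ln n$. Hence we add at most $q^2\ln n\le64d^2\ln n$ rows.

The random choices fail with probability at most $\sum_s1/N_s\le(\ln\ln n)/N_0\le1/q$. If $s\ge\ln q$, then $D\ln N_s\le qe^{-s}\ln n\le\ln n$, so the deterministic algorithm is polynomial in $n$. □

**Lower bounds for regular designs.** A set of rows is *private* to a column if it is contained in that column and in no other. Counting private sets is the classical method of [5, 7], and deleting the rows of a few columns goes back to [3]. We delete the rows of randomly chosen columns first, and count private sets among the rows that remain.

**Lemma 3.** *Consider an $(a+b)$-disjunct $t\times N$ matrix, where $a\ge0$, $b\ge1$ and $N\ge4$. For each column $x$, let $S_x$ be a set of at most $a$ other columns. Let $W_x$ consist of the rows of $x$ that lie in no member of $S_x$.*

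*(i) For each integer $1\le u\le t$, at most $(et/u)^u$ columns have $|W_x|\le bu$.*

*(ii) If at most $N/2$ columns have a private row, then*
$$\frac1N\sum_x|W_x|\ge\frac{b\ln N}{16\Lambda},\qquad\text{where }\Lambda=\ln\frac{6t}{\ln N}.$$

*Proof.* (i) Suppose $|W_x|\le bu$, and split $W_x$ into at most $b$ nonempty parts of size at most $u$. If each part lay in another column, these columns and $S_x$ would cover $x$. So some part is private to $x$. Distinct columns have distinct private sets, and $\sum_{i\le u}\binom ti\le(et/u)^u$.

(ii) The columns are distinct, so $N\le2^t$ and $\Lambda>2$. Put $v=\ln N/(4\Lambda)\le t$ and $u=\max\{1,\lfloor v\rfloor\}\ge v/2$. We have
$$v\ln(et/v)\le v\big(\Lambda+\ln(2\Lambda)\big)\le\tfrac12\ln N.$$
If $v\ge1$, part (i) shows that at most $(et/v)^v\le\sqrt N\le N/2$ columns have $|W_x|\le bu$. If $v<1$, each such column has a private row, so again there are at most $N/2$ of them. The average of $|W_x|$ is therefore at least $bu/2\ge bv/4$. □

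**Proposition 3.** *Consider a regular $D$-disjunct $t\times N$ matrix with least column weight $w$. Put $\kappa=t/w$ and $\sigma=t/(\kappa^2\ln N)$. If $N\ge4\kappa$, then*
$$D\le\kappa+1+\frac{\kappa}{1-2\kappa/N}\,\max\Big\{0,\ \ln\big(32\,\sigma\ln(6\kappa^2\sigma)\big)\Big\}.$$

*Proof.* Put $b=\lceil\kappa\rceil$ and $a=D-b$. We may assume $a>0$. The average row weight is at least $N/\kappa$, so by regularity every row has weight $z\ge N/\kappa-1\ge3$. In particular, no row is private.

Form $S_x$ from $a$ independent uniform draws among the columns other than $x$. A row of $x$ with weight $z$ belongs to $W_x$ with probability
$$\Big(1-\frac{z-1}{N-1}\Big)^a\le\exp\!\Big(-\frac a\kappa\Big(1-\frac{2\kappa}N\Big)\Big).$$
Every column has weight at most $2w$. Taking expectations in Lemma 3(ii) gives
$$2w\exp\!\Big(-\frac a\kappa\Big(1-\frac{2\kappa}N\Big)\Big)\ge\frac{\kappa\ln N}{16\ln(6\kappa^2\sigma)}.$$
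Since $w=\sigma\kappa\ln N$, this rearranges to the claim. □

The blocks in Theorem 3 have $\kappa=q$, $N>q^2$ and $\sigma\le5\rho$, where $\rho=\ln n/\ln N$. Suppose that $q\to\infty$ and $\ln\rho/\ln\ln q\to\infty$. Proposition 3 then bounds the disjunctness of every regular matrix with these parameters by $(1+o(1))q\ln\rho$. The largest $s$ satisfying (2) is $(1-o(1))\ln\rho$. So Theorem 3 with $s_0=2$ attains this bound at all such levels at once.

We now optimize over the column weight as well.

**Definition 2.** *Let $T(d,n;D,N)$ be the least number of rows of a regular $d$-disjunct matrix with at least $n$ columns that splits into regular $D$-disjunct blocks of at least $N$ columns each.*

**Theorem 4.** *Let $d\ge2$, $R=d\ln n/(D\ln N)$ and $\kappa_0=D/\ln R$. Suppose that $D$, $N/D$, $\ln R/\ln\ln D$ and $\kappa_0/d$ all tend to infinity. Then*
$$(1-o(1))\frac{\kappa_0\,d\ln n}{\ln(\kappa_0d)}\le T(d,n;D,N)\le(1+o(1))\frac{\kappa_0\,d\ln n}{\ln(\kappa_0/d)}.$$
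*For each fixed $\varepsilon>0$, a strictly modularly disjunct matrix attains the upper bound within a factor $1+\varepsilon$. If $D\ln N=O(\ln n)$, it can be found deterministically in time polynomial in $n$.*

*A design from a linear code that meets the same requirements, with cosets of a subcode as its blocks, has at least $(1-o(1))Dd\ln n/\ln(Dd)$ rows.*

The two bounds on $T$ are within a constant factor if $\kappa_0\ge d^{1+\delta}$ for a fixed $\delta>0$. They are asymptotically equal if $\ln d=o(\ln\kappa_0)$.

*Proof.* Eventually $d\le\kappa_0\le D\le N$. Also $\kappa_0=o(D)$ and $\ln N/\ln n=d/(DR)\to0$.

*Upper bound.* Choose a prime $q\sim(1+\varepsilon)\kappa_0$. Let $n'$ and $N_0$ be the least powers of $q$ that are at least $n$ and $qN$ respectively, and put $N'=qN_0$. Then $\ln n'\sim\ln n$, and eventually $N'\le N^4<n'$.

Proposition 1, with every $D_j=d$, gives a $q$-balanced $d$-disjunct design on $n'$ words of length
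$$m_0=\Big\lceil\frac{d\ln n'}{h(q/d)}\Big\rceil\sim\frac{d\ln n}{\ln(\kappa_0/d)}.$$
Proposition 2 gives an $N_0$-balanced $D$-disjunct design on $N'$ words of length
$$m_1=O(D\ln N)\,R^{1/(1+\varepsilon)+o(1)}=d\ln n\cdot R^{-\varepsilon/(1+\varepsilon)+o(1)}.$$
Since $\ln(\kappa_0/d)\le\ln D=R^{o(1)}$, we have $m_1=o(m_0)$.

Append $n'/N'$ side-by-side copies of the second design to the first. The result is strictly modularly disjunct with sequence $(d,\dots,d,D)$, and it has $q(m_0+m_1)$ rows. The running time follows from the two propositions. Letting $\varepsilon\to0$ gives the upper bound on $T$.

*Lower bound.* Take a $d$-disjunct matrix with at least $n$ columns, $t\le Dd\ln n$ rows, and column weights in $\{w,w+1\}$, where $w$ is the least weight. Put $\kappa=t/w$. Apply Lemma 3(i) with $a=0$, $b=d$ and $u=\lceil(w+1)/d\rceil$. Since $w/d\le u\le\min\{t,\,w/d+1\}$, we obtain $n\le(e\kappa d)^{w/d+1}$. Moreover $\ln(e\kappa d)\le\ln(etd)=o(\ln n)$, so
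$$t=\kappa w\ge(1-o(1))\frac{\kappa\,d\ln n}{\ln(e\kappa d)}.\tag{3}$$
The function $\kappa/\ln(e\kappa d)$ increases for $\kappa\ge1$.

For a linear code over $\mathbb F_q$ we have $\kappa=q$, and we claim that $q\ge D$. For blocks of dimension at least two, this is the ceiling noted earlier. For blocks of dimension one, $q\ge N\ge D$. Thus (3) proves the assertion about linear codes, which is trivial if $t>Dd\ln n$.

For a matrix as in Definition 2, we may assume $t\le\kappa_0d\ln n$. By (3), it suffices to show that $y=\kappa_0/\kappa$ is at most $1+o(1)$. Suppose $y\ge1$, and apply Proposition 3 to a block containing a column of weight $w$. We have $\kappa/N\le D/N\to0$, and the parameter $\sigma$ of this block satisfies
$$\kappa^2\sigma\le\frac t{\ln N}\le\kappa_0DR=\kappa_0^2R\ln R.$$
Hence $\sigma\le y^2R\ln R$ and $\kappa^2\sigma\le D^2R$. Proposition 3 gives
$$y\ln R=\frac D\kappa\le2+(1+o(1))\ln\!\big(32y^2R\ln R\cdot\ln(6D^2R)\big)\le(1+o(1))\ln R+3y.$$
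The last step uses $\ln\ln D=o(\ln R)$. Since $R\to\infty$, we conclude that $y\le1+o(1)$. □

**Designs with unequal pools.** Without regularity, one can stack a separate design for each level. Making the $N_i$-blocks $d_i$-disjunct then takes $O(\sum_id_i^2\ln N_i)$ rows [11]. Under the hypotheses below, this sum is necessary up to the usual logarithmic factor in each term.

**Theorem 5.** *Let $N_1>\dots>N_\ell$, each a multiple of the next. Let $d_1\ge2$, $d_{i+1}\ge2d_i$ and $d_\ell<N_\ell$. Suppose that, for every $i$, the $N_i$-blocks of a binary $t\times N_1$ matrix are $d_i$-disjunct. If $N_\ell\ge2t$, then*
$$t\ge\frac1{384}\sum_{i=1}^{\ell}\frac{d_i^2\ln N_i}{\ln(6t/\ln N_i)}.$$

*Proof.* For each level $i$ and column $x$, draw $a_i=\lfloor d_i/2\rfloor\ge d_i/3$ columns independently and uniformly from the other columns of the *smallest* block containing $x$. Let $W_x^i$ be the set of rows of $x$ that they miss. In any block, at most $t\le N_\ell/2$ columns have a private row. Apply Lemma 3(ii) to each $N_i$-block, with $b=\lceil d_i/2\rceil$. For a uniformly random column $x$, this gives
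$$d_i\,\mathbb E|W_x^i|\ge\frac{d_i^2\ln N_i}{32\ln(6t/\ln N_i)}.$$

It remains to show that $\sum_id_i\,\mathbb E|W_x^i|\le12t$. Condition on the $N_\ell$-block containing $x$, and consider a row with $z$ ones in that block. If $z\le1$, the row contributes at most $\sum_id_i/N_\ell\le2$ to the sum. If $z\ge2$, put $p=z/N_\ell$. The row lies in $W_x^i$ with probability
$$p\Big(1-\frac{z-1}{N_\ell-1}\Big)^{a_i}\le p\,e^{-d_ip/6}.$$
Set $y_i=d_ip$ and $y_0=0$. Since $y_i\le2(y_i-y_{i-1})$, the row contributes at most
$$\sum_iy_ie^{-y_i/6}\le2\int_0^\infty e^{-y/6}\,dy=12.\qquad\square$$

For example, let $\ell$ be large, and take $d_i=2^i$ and $\log_2N_i=4^{2\ell-i}$. Each level alone can be served by $O(B)$ rows, where $B=16^\ell$. Suppose that one matrix serves all levels with $t\le\ell B$ rows. Then $N_\ell\ge2t$, and Theorem 5 gives
$$t=\Omega\Big(B\sum_{i\le\ell}\frac1{i+\ln\ell}\Big)=\Omega(B\ln\ell).$$
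The same bound is trivial when $t>\ell B$. With $n=N_1$, every matrix serving all levels therefore has $\Omega(B\log\log\log n)$ rows.
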